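# A Sharp Bound on Age of Information plus Transmission Cost for Threshold Policies in Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saurav and Vaze showed that, under Poisson arrivals, a threshold policy minimizes the sum of age of information (AoI) and transmission cost. The packets that it lets through again form a renewal process, so the monitor can relay them by solving the same problem. We ask how much is lost when this is repeated over many instantaneous hops.

Let the inter-generation time be atomless with finite variance, and let no hop have a higher transmission price than the last. We prove that the cost of the last hop is at most $(4/e)^{1/4}\approx1.1014$ times the optimal cost of a direct link from the source, for any number of hops. The constant is best possible for every such distribution. Optimality here is among policies that never delay a packet. If the distribution is new better than used in expectation (for example exponential, uniform or Rayleigh), it is among all causal policies.

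In the same setting, we obtain the sharp factor $2/\sqrt e$ for AoI at equal transmission rate, and a $1.102$-approximation for trees with arbitrary positive weights and prices. When prices grow without bound and sufficiently slowly along a line, the rescaled AoI converges to the Dickman distribution.

## I. Introduction

Status updates often pass through several devices before they are used. A sensor reports to a gateway, the gateway to a server, and the server to a remote subscriber. Each link has its own transmission price, and each device drops the updates that are not worth forwarding. Freshness at a device is measured by the *age of information* (AoI), the time since the generation of the newest update that it holds.

Saurav and Vaze [1] studied one such link, with updates generated by a renewal process and the objective of minimizing average AoI plus average transmission cost. Their model can be iterated. A threshold policy turns a renewal stream of fresh packets into another renewal stream of fresh packets, so the output of one instance is a valid input for the next.

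It is not clear that iterating is harmless. Each relay discards packets that a later relay may have wanted, and each adds an independent nonnegative term to the stationary age (Lemma 1). In this paper we determine the worst-case accumulated loss.

### A. Related Work

*1) Single link:* For Poisson arrivals of rate $q$ and price $c$, the optimal causal cost is $\sqrt{q^{-2}+2c}$ [1]. For general distributions, [1] bounds the competitive ratio of a randomized policy. Hsu [2] proved that a threshold is optimal for Bernoulli arrivals without a buffer. Adversarial transmission opportunities are treated in [3], [4]. Our single-link threshold equation is of a type familiar from stochastic clearing systems [5], and serves here as a tool.

*2) Multiple hops:* Bedewy, Sun and Shroff [6] studied age-optimal queueing disciplines in multihop networks. Yates [7] and Kaswan and Ulukus [8] showed that ages add along a path when links are updated at independent renewal times. In our problem the transmission times are nested and depend on the arrivals.

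Nested schedules are classical in deterministic inventory theory, where coordinated power-of-two policies come within 6% or 2% of the optimum [9], [10]. These policies choose their replenishment times freely, whereas we must use the random times offered by the source. We borrow their idea of pooling costs in Section V.

*3) Repeated thinning:* A threshold policy acts as a non-extending dead time, and dead times in series are studied in counting statistics [11]. Closer to our work are coarsening models in which short intervals merge with their neighbours [12], [13]. Faggionato, Martinelli, Roberto and Toninelli [13] proved a universal scaling limit for a class of these models. The limit in Section VI is the age distribution of theirs, and our proof there adapts their linearization of Laplace transforms. We know of no earlier sharp worst-case bound for arbitrarily long sequences of thresholds.

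### B. Our Contributions

The inter-generation time is atomless with finite variance throughout. We compare with policies that never delay a packet, or with all causal policies when the distribution is new better than used in expectation (NBUE).

- If each link minimizes its own cost and the last link has the highest price, its cost is within a factor $(4/e)^{1/4}$ of the direct-link optimum. For arbitrary thresholds, the final AoI is within a factor $2/\sqrt e$ of the direct-link optimum at the same rate (Theorem 2).
- Both constants are sharp for every source distribution. For a fixed number $H$ of hops, our upper and lower bounds differ by $O(H^{-2})$ (Theorem 3).
- On a tree with arbitrary positive weights and prices, local thresholds computed from pooled prices are within a factor $(4/e)^{1/4}$ of the centralized optimum (Theorem 4).
- If the prices $c_k$ increase to infinity with $\sqrt{c_{k+1}}-\sqrt{c_k}\to0$, the loss factor tends to $\sqrt{2e^{-\gamma}}\approx1.0597$, where $\gamma$ is Euler's constant (Theorem 5).

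## II. System Model

Node $0$ generates packets at times $0=S_0<S_1<\cdots$. The gaps are i.i.d. copies of $X>0$, whose distribution $\mathcal D$ is known, has no atoms, and has finite variance. For $k=1,\dots,H$, link $k$ carries packets from node $k-1$ to node $k$ instantaneously, at a price $c_k>0$ per transmission. (The price is $\rho c$ in the notation of [1].) A node may forward a packet at the instant it receives it. All nodes start with packet $0$.

Let $\Delta_k(t)$ be the AoI at node $k$, and let $R_k(t)$ count the transmissions on link $k$ up to time $t$. The cost of link $k$ is
$$\limsup_{t\to\infty}\frac1t\left(\int_0^t\Delta_k(s)\,ds+c_kR_k(t)\right).\tag{1}$$
As in [1], $\Pi$ is the set of causal policies for one link. Its subset $\Pi_{NB}$ consists of the policies that send each packet on arrival or not at all.

**Definition 1.** A *stream* is a renewal process $(S_n)_{n\ge0}$ with $S_0=0$ whose gaps $X$ are positive and have finite variance. Atoms are allowed in this definition. We write
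$$\mu=\mathbb EX,\quad m=\frac{\mathbb EX^2}{2\mu},\quad U(B)=\sum_{n\ge0}\mathbb P(S_n\in B),\quad N(s)=\sum_{n\ge0}\mathbb E(s-S_n)^+.\tag{2}$$
Its *age variable* $A$ has density $\mathbb P(X>x)/\mu$ on $[0,\infty)$.

A node that receives the whole stream has long-run AoI distributed as $A$, with mean $m\ge\mu/2$. The density of $A$ is nonincreasing. For $s\ge0$, we have $N(s)=\int_0^sU[0,x)\,dx$.

**Definition 2.** A stream, or its gap distribution, is *NBUE* if
$$\mathbb E(X-x)^+\le\mu\,\mathbb P(X>x)\quad\text{for all }x\ge0.\tag{3}$$

The exponential, uniform and Rayleigh distributions have nondecreasing failure rates, so they are NBUE.

## III. A Single Link

The policy with *threshold* $\theta>0$ sends an arriving packet if at least $\theta$ time has passed since its last transmission. Otherwise it discards the packet.

**Lemma 1.** Apply threshold $\theta$ to a stream. Let $\nu$ be the restriction of $U$ to $[0,\theta)$, and let $|\nu|$ be its mass. The output is a stream with gaps at least $\theta$, and its parameters satisfy
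$$U=\nu*U',\qquad \mu'=\mu|\nu|,\qquad A'\overset{d}{=}A+Y,\tag{4}$$
where $Y$ has law $\nu/|\nu|$ and is independent of $A$. If the input gaps are atomless, so are the output gaps. If the input is NBUE, so is the output.

*Proof:* Let $M=\min\{n:S_n\ge\theta\}$. The first output gap is $T=S_M$, and the process restarts at $T$. The mean measure of the points $S_0,\dots,S_{M-1}$ is $\nu$. Thus $\mathbb EM=|\nu|$, and Wald's identity gives $\mu'=\mu|\nu|$. Grouping the input points by the output gap in which they lie gives $U=\nu*U'$.

Write hats for Laplace transforms. Since $\hat U(s)=1/(1-\mathbb Ee^{-sX})$, we have $\mathbb Ee^{-sA}=1/(\mu s\hat U(s))$. Therefore
$$\mathbb Ee^{-sA'}=\mathbb Ee^{-sA}\,\hat\nu(s)/|\nu|.$$
This proves (4), and shows that $m'$ is finite. The claim about atoms follows from $\mathbb P(T=x)\le\sum_{n\ge1}\mathbb P(S_n=x)$.

Finally, assume (3). For $x<\theta$, we have $\mathbb E(T-x)^+=\mu'-x\le\mu'\mathbb P(T>x)$. For $x\ge\theta$,
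$$\mathbb E(T-x)^+=\int\mathbb E(s+X-x)^+\,\nu(ds)\le\mu\int\mathbb P(s+X>x)\,\nu(ds)=\mu\,\mathbb P(T>x),$$
and $\mu\le\mu'$. ∎

**Theorem 1.** Given a stream and a price $c>0$, define $\theta(c)$ and $G(c)$ by
$$\mu N(\theta(c))=c,\qquad G(c)=m+\theta(c).\tag{5}$$
The threshold $\theta(c)$ has cost $G(c)$. Every policy in $\Pi_{NB}$ almost surely has cost at least $G(c)$, even with $\liminf$ in (1). If the stream is NBUE, this holds for every policy in $\Pi$. The function $G$ is concave, and
$$\sqrt{2c}\le G(c)\le m+\sqrt{2c}.\tag{6}$$

*Proof:* By the renewal reward theorem, a threshold $\theta$ costs $m'+c/\mu'$. We have $m'=m+\mathbb EY$ and $N(\theta)=|\nu|(\theta-\mathbb EY)$. At $\theta=\theta(c)$ the cost is therefore $m+\theta(c)$. The lower bound for other policies is proved in Appendix A.

It follows that $G$ is the minimum over thresholds of the affine functions $m'+c/\mu'$. So $G$ is concave, and $m'\ge\mu'/2$ gives $G(c)\ge\sqrt{2c}$. Lemma 1 gives $\mu U[0,x)\ge x$ for all $x>0$. Integrating gives $c\ge\theta(c)^2/2$, which is the upper bound in (6). ∎

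For Poisson arrivals, $N(s)=s+qs^2/2$, and (5) recovers the threshold of [1].

## IV. Links in Series

Suppose that link $k$ uses threshold $\theta_k$. Stream $k$ is the stream that reaches node $k$, and stream $0$ is the source. We write $\mu_k,m_k,U_k,N_k,A_k,G_k$ for the quantities attached to stream $k$. In particular, $G_0(c)$ is the optimal cost of a direct link from the source.

Let $\nu_k$ and $Y_k$ be the objects of Lemma 1 for link $k$. Put $\tau_k=\max_{j\le k}\theta_j$. All gaps of stream $k$ are at least $\tau_k$.

> **Algorithm 1** (locally optimal relaying). For $k=1,2,\dots$:
> 1. Solve $\mu_{k-1}N_{k-1}(\theta_k)=c_k$ for $\theta_k$.
> 2. Use threshold $\theta_k$ on link $k$.

Under Algorithm 1, link $k$ has cost
$$\Gamma_k=G_{k-1}(c_k)=m_{k-1}+\theta_k=m_k+c_k/\mu_k.\tag{7}$$
Each link is optimal in $\Pi_{NB}$ for the stream it receives. If $\mathcal D$ is NBUE, Lemma 1 and Theorem 1 show that each link is optimal in $\Pi$.

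Define
$$\kappa_n=\sqrt{2\left(1-\frac1{2n}\right)^n},\qquad \kappa=\lim_{n\to\infty}\kappa_n=(4/e)^{1/4}.\tag{8}$$
The sequence $\kappa_n$ increases from $\kappa_1=1$. Let $m^*(\mu)$ be the infimum of the average AoI on a direct link, over policies in $\Pi_{NB}$ whose long-run transmission rate is almost surely at most $1/\mu$. If $\mathcal D$ is NBUE, the infimum may be taken over $\Pi$ instead.

**Theorem 2.** Let $\mathcal D$ be atomless with finite variance, and let $H\ge1$.

(a) For arbitrary positive thresholds $\theta_1,\dots,\theta_H$,
$$m_H\le\kappa_{H+1}^2\,m^*(\mu_H)\le\frac{2}{\sqrt e}\,m^*(\mu_H).$$

(b) Under Algorithm 1, if $c_H=\max_{k\le H}c_k$, then
$$\Gamma_H\le\kappa_{H+2}\,G_0(c_H)\le\kappa\,G_0(c_H).$$

**Remark 1.** Some condition on prices is needed in (b), since letting $c_1\to\infty$ makes every later AoI diverge. Section V handles arbitrary prices by pooling them.

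**Remark 2.** Suppose the source is Poisson and every link uses the randomized policy of [1]. If $c_H$ is the largest price and is large, the last stream is Poisson with mean gap $\sqrt{c_H}$. Its cost is $2\sqrt{c_H}$, so the loss factor tends to $\sqrt2$.

### A. Upper Bound

The main step bounds the age added by a link in terms of the probability mass that the link pushes across the level of the largest threshold.

**Lemma 2.** Apply $n\ge1$ thresholds in series, with maximum $\tau$, to a stream whose gaps are at most $\tau$. Then
$$m_n\le\frac\tau2+n\tau\left(1-(\tau/\mu_n)^{1/n}\right).\tag{9}$$

*Proof:* By (4), we may realize $A_k=A_0+Y_1+\dots+Y_k$ with independent summands. Put
$$P_k=\mathbb P(A_k<\tau),\qquad \eta_k=\mathbb E[A_k\mid A_k<\tau].$$
The input gaps are at most $\tau$, so $P_0=1$ and $\eta_0=m_0$. The final gaps are at least $\tau$, so $A_n$ has density $1/\mu_n$ on $[0,\tau)$. Hence $P_n=\tau/\mu_n$ and $\eta_n=\tau/2$. In particular, every $P_k$ is positive.

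Fix $k\ge1$. The density of $A_k$ is constant on $[0,\theta_k)$, and $\theta_k\le\tau$. Therefore $\eta_k\ge\theta_k/2$.

Consider the crossing event $E_k=\{A_{k-1}<\tau\le A_k\}$, which has probability $P_{k-1}-P_k$. Given $Y_k=y<\theta_k$, this event says that $A_{k-1}\in[\tau-y,\tau)$. The density of $A_{k-1}$ is nonincreasing, so its conditional mean on this interval is at most $\tau-y/2$. The conditional mean of $A_k$ is then at most $\tau+y/2\le\tau+\eta_k$. It follows that
$$\begin{aligned}P_{k-1}(\eta_{k-1}+\mathbb EY_k)&=\mathbb E[A_k;A_{k-1}<\tau]\\&=P_k\eta_k+\mathbb E[A_k;E_k]\\&\le P_k\eta_k+(P_{k-1}-P_k)(\tau+\eta_k).\end{aligned}$$
Dividing by $P_{k-1}$ gives
$$\mathbb EY_k\le\eta_k-\eta_{k-1}+\tau\left(1-P_k/P_{k-1}\right).\tag{10}$$
Sum (10) over $k$ and add $m_0=\eta_0$. The ratios $P_k/P_{k-1}$ have product $\tau/\mu_n$, so the AM–GM inequality yields (9). ∎

We next remove the bound on the gaps. Long gaps add a constant to the age at the last node, and they add at least the same constant to the cost of a direct link.

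**Lemma 3.** Apply $n\ge1$ thresholds in series, with maximum $\tau$, to the source. Put
$$\beta=\mathbb E\min(X,\tau)/\mu_0,\qquad y=\big(\tau/(\beta\mu_n)\big)^{1/n}.$$
Then $0<y\le1$, and there is a $\delta\ge0$ such that
$$\beta\mu_n/2\le m_n-\delta\le\tau\left(\tfrac12+n(1-y)\right),\tag{11}$$
$$G_0(c)\ge\delta+\sqrt{2\beta c}\quad\text{for all }c>0.\tag{12}$$

*Proof:* Replace each source gap $X$ by $\min(X,\tau)$, keep the thresholds, and mark the new quantities with tildes. Then $\tilde\mu_0=\beta\mu_0$, and $\tilde A_0$ has the law of $A_0$ conditioned on $A_0<\tau$. So $\delta:=m_0-\tilde m_0\ge0$.

The two sources have the same points in $[0,\tau)$. By causality, so do the two versions of every later stream. Hence $\tilde\nu_k=\nu_k$ for all $k$, and (4) gives
$$\tilde\mu_n=\beta\mu_n,\qquad\tilde m_n=m_n-\delta.$$
Now $\tilde\mu_n\ge\tau$ gives $y\le1$. The bounds (11) follow from $\tilde m_n\ge\tilde\mu_n/2$ and Lemma 2.

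For (12), let $\theta$ and $\tilde\theta$ solve $N_0(\theta)=\tilde N_0(\tilde\theta)=c/\mu_0$. Since $\tilde S_i\le S_i$, we have $\tilde N_0\ge N_0$, and so $\theta\ge\tilde\theta$. Also $\tilde\mu_0\tilde N_0(\tilde\theta)=\beta c$. By (5) and (6),
$$G_0(c)=m_0+\theta\ge\delta+\tilde m_0+\tilde\theta=\delta+\tilde G_0(\beta c)\ge\delta+\sqrt{2\beta c}.\qquad∎$$

**Lemma 4.** Under Algorithm 1, $c_j\le\mu_k\tau_k$ for all $j\le k$. If $c_{k+1}\le\mu_k\tau_k$, then link $k+1$ forwards every packet. In particular, it does so if some earlier price is at least $c_{k+1}$.

*Proof:* First,
$$c_j=\mu_{j-1}N_{j-1}(\theta_j)\le\mu_{j-1}|\nu_j|\theta_j=\mu_j\theta_j\le\mu_k\tau_k.$$
Second, $N_k(s)=s$ on $[0,\tau_k]$. So $c_{k+1}\le\mu_k\tau_k$ implies $\theta_{k+1}\le\tau_k$, and no gap of stream $k$ is shorter than $\tau_k$. ∎

*Proof of Theorem 2(a):* Apply Lemma 3 with $n=H$. By Theorem 1, $m^*(\mu_n)\ge G_0(c)-c/\mu_n$ for every $c>0$. Taking $c=\beta\mu_n^2/2$ in (12) gives
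$$m^*(\mu_n)\ge\delta+\beta\mu_n/2.$$
By (11) and AM–GM with $n+1$ factors,
$$\frac{m_n-\delta}{\beta\mu_n/2}\le2\left(\tfrac12+n(1-y)\right)y^n\le2\left(\frac{n+1/2}{n+1}\right)^{n+1}=\kappa_{n+1}^2.$$
Since $\delta\ge0$ and $\kappa_{n+1}\ge1$, the claim follows. ∎

*Proof of Theorem 2(b):* We first show that any $n\ge1$ thresholds with maximum $\tau$ satisfy
$$m_n+\tau\le\kappa_{n+2}\,G_0(\tau\mu_n).\tag{13}$$
In the notation of Lemma 3, put $b=\frac32+n(1-y)$. By (11) and AM–GM with $n+2$ factors,
$$\frac{(m_n+\tau-\delta)^2}{2\beta\tau\mu_n}\le2\left(\frac b2\right)^2y^n\le2\left(\frac{n+3/2}{n+2}\right)^{n+2}=\kappa_{n+2}^2.$$
Together with (12) and $\delta\ge0$, this proves (13).

Now consider the streams of Algorithm 1. We prove by strong induction on $k$ that
$$G_k(c)\le\kappa_{k+3}\,G_0(c)\quad\text{whenever }c\ge c_1,\dots,c_k.\tag{14}$$
By (7), the case $k=H-1$ is the theorem. The case $k=0$ is trivial, so let $k\ge1$.

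*Case 1: $c\ge\tau_k\mu_k$.* The gaps of stream $k$ are atomless, so $\theta\mapsto\theta\mu_kU_k[0,\theta)$ is continuous for $\theta>0$. This function equals $\tau_k\mu_k$ at $\tau_k$ and is unbounded. Choose $\theta\ge\tau_k$ at which it equals $c$.

Apply this threshold, which need not be optimal, to stream $k$. The output has $\theta\mu'=c$. Applying (13) to the $k+1$ thresholds $\theta_1,\dots,\theta_k,\theta$ gives
$$G_k(c)\le m'+c/\mu'=m'+\theta\le\kappa_{k+3}G_0(c).$$

*Case 2: $c<\tau_k\mu_k$.* At price $x$, forwarding all of stream $k$ costs $f(x)=m_k+x/\mu_k$. By (13),
$$f(\tau_k\mu_k)\le\kappa_{k+3}G_0(\tau_k\mu_k).$$
Let $c_j$ be the largest of $c_1,\dots,c_k$. By Lemma 4, streams $j$ and $k$ coincide. So (7) and the induction hypothesis give
$$f(c_j)=G_{j-1}(c_j)\le\kappa_{k+3}G_0(c_j).$$
Since $f$ is affine and $G_0$ is concave, $f\le\kappa_{k+3}G_0$ on all of $[c_j,\tau_k\mu_k]$. This interval contains $c$, and $G_k(c)\le f(c)$. ∎

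### B. Sharpness

In the construction below, the first link makes the stream nearly periodic. Each later link then sets its threshold so that a small fraction of its input gaps fall short of it.

**Theorem 3.** Let $\mathcal D$ be atomless with finite variance, and let $H\ge2$. Under Algorithm 1,
$$\sup_{c_1<\dots<c_H}\frac{\Gamma_H}{G_0(c_H)}\ge\kappa_H,\qquad\sup_{c_1<\dots<c_H}\frac{m_H}{m^*(\mu_H)}\ge\kappa_H^2.$$
Consequently, for every such $\mathcal D$, the constants $2/\sqrt e$ and $\kappa$ in Theorem 2 are the smallest that hold for all $H$.

*Proof:* Put $u=1/(2H)$ and $a=u/(1-u)$. Let $\theta_1=L$, where $L\to\infty$. For $k=2,\dots,H$, let $\theta_k$ be the smallest $s$ with $U_{k-1}((0,s))=a$. It exists by continuity, and $\theta_k>\theta_{k-1}$.

Set $c_k=\mu_{k-1}N_{k-1}(\theta_k)$, so that Algorithm 1 selects these thresholds. The prices increase, because $c_k>\mu_{k-1}\theta_{k-1}\ge c_{k-1}$ by Lemma 4.

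We claim that $\theta_H/L\to1$. The elementary renewal theorem gives $\mu_1=\mu_0U_0[0,L)\sim L$. Fix $\varepsilon\in(0,1)$ and let $B=(0,(1+\varepsilon)L)$. The gaps of stream $1$ are at least $L$, so Markov's inequality gives $U_1(B)\to1$.

For $k\ge2$, each of $\nu_k$ and $U_k$ consists of a unit atom at $0$ and a measure on $[L,\infty)$. Since $B\subset(0,2L)$, the identity $U_{k-1}=\nu_k*U_k$ gives
$$U_{k-1}(B)=\nu_k(B)+U_k(B)\le a+U_k(B).$$
As $(H-1)a<1/2$, for large $L$ and $2\le k\le H$ we obtain
$$U_{k-1}(B)\ge U_1(B)-(k-2)a>a.$$
Thus $\theta_k\le(1+\varepsilon)L$, which proves the claim.

For $k\ge2$, we have $|\nu_k|=1/(1-u)$, and $Y_k\ge L$ with probability $u$. Also $m_1\ge L/2$. Hence
$$\mu_k\sim L(1-u)^{-(k-1)},\qquad m_k\ge L\left(\tfrac12+(k-1)u\right).$$
It follows that $\Gamma_H=m_{H-1}+\theta_H\ge2(1-u)L$. On the other hand,
$$c_H\le\mu_{H-1}\big(\theta_H+a(\theta_H-L)\big)\sim L^2(1-u)^{-(H-2)}.$$
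The upper bound in (6) now gives
$$\liminf_{L\to\infty}\frac{\Gamma_H^2}{G_0(c_H)^2}\ge2(1-u)^H=\kappa_H^2.$$

For the second ratio, let a direct link send every $j$th packet, where $j=\lceil\mu_H/\mu_0\rceil$. Its rate is at most $1/\mu_H$, and its average AoI is $m_0+(j-1)\mu_0/2$. So $m^*(\mu_H)\le m_0+\mu_H/2$. Since $m_H\ge(1-u)L$, the lower limit of $m_H/m^*(\mu_H)$ is at least $2(1-u)^H$. ∎

The resulting bounds on the worst-case cost ratio are as follows, rounded to four decimals.

| $H$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Lower bound $\kappa_H$ | 1.0607 | 1.0758 | 1.0867 | 1.0943 | 1.1014 |
| Upper bound $\kappa_{H+2}$ | 1.0828 | 1.0867 | 1.0911 | 1.0955 | 1.1014 |

## V. Trees with Arbitrary Prices

Let the source be the root of a finite tree, with links directed away from it. Each non-root node $k$ has a weight $w_k>0$, and the link into it has a price $c_k>0$. The network cost is
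$$J=\limsup_{t\to\infty}\frac1t\sum_k\left(w_k\int_0^t\Delta_k(s)\,ds+c_kR_k(t)\right).$$
Let $K$ be the cone of real vectors, indexed by the non-root nodes, that are nondecreasing along every path away from the root. Following the relaxation used in inventory theory [9], [10], define the *pooled prices*
$$p=\arg\min_{z\in K}\sum_kw_k\,(z_k-c_k/w_k)^2.$$
They do not depend on $\mathcal D$.

**Theorem 4.** Let $\mathcal D$ be atomless with finite variance. Run Algorithm 1 along every path from the root, with prices $p_k$. The resulting $J$ is at most $\kappa$ times that of any centralized causal policy that moves packets only at their generation times. If $\mathcal D$ is NBUE, this holds against every centralized causal policy.

*Proof:* Put $r_k=c_k-w_kp_k$. For $z\in K$ and $\varepsilon>0$, we have $p+\varepsilon z\in K$. Minimality of $p$ therefore gives $\sum_kr_kz_k\le0$.

Call a maximal connected set of non-root nodes with equal pooled prices a *block*. Adding a small constant of either sign on one block keeps $p$ in $K$. So $r$ sums to zero on each block. In particular, every $p_k$ is positive.

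Consider a competing policy. We may delete any transmission of a packet that the receiver already holds. Then no child of a non-root node has received more packets than its parent, so $(-R_k(t))_k\in K$. Hence
$$\sum_kc_kR_k(t)\ge\sum_kw_kp_kR_k(t).\tag{15}$$
The deliveries to node $k$ define a causal policy for a direct link. That policy lies in $\Pi_{NB}$ if packets move only at their generation times. Theorem 1 and (15) therefore give $J\ge\sum_kw_kG_0(p_k)$.

Under the proposed policy, Lemma 4 shows that $R_k(t)$ is the same for all nodes of a block. So (15) holds with equality, and the network cost is $\sum_kw_k\Gamma_k$, where $\Gamma_k$ is computed at the pooled prices. These prices are nondecreasing along paths, so Theorem 2(b) gives $\Gamma_k\le\kappa G_0(p_k)$ for each $k$. ∎

## VI. Slowly Increasing Prices

The prices in Theorem 3 are finely tuned. When prices instead grow gradually, as with $c_k=k$, the loss has a limit that does not depend on the source.

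A *Dickman* variable $Z$ is defined by
$$\mathbb Ee^{-sZ}=\exp\left(-\int_0^1\frac{1-e^{-sx}}{x}\,dx\right).\tag{16}$$
It has a density, which equals $e^{-\gamma}$ on $[0,1]$ [14].

**Theorem 5.** Let $\mathcal D$ be atomless with finite variance. Run Algorithm 1 on an infinite line with nondecreasing prices such that $c_k\to\infty$ and $\sqrt{c_{k+1}}-\sqrt{c_k}\to0$. Then
$$\frac{A_k}{\sqrt{c_k}}\xrightarrow{d}e^{-\gamma/2}Z,\qquad\frac{\mu_k}{\sqrt{c_k}}\to e^{\gamma/2},\qquad\frac{\Gamma_k}{G_0(c_k)}\to\sqrt{2e^{-\gamma}}.$$

*Proof:* We first show that the fraction of packets dropped by link $k$ tends to zero. We then take logarithms in the factorization (4) and apply a Tauberian theorem. The details are in Appendix B. ∎

## VII. Conclusion

We studied locally optimal threshold policies in series, for atomless renewal arrivals with finite variance. When the last link has the highest price, the worst-case loss relative to a direct link, over all numbers of hops, is exactly $(4/e)^{1/4}$.

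Three questions remain open. For fixed $H$, we have only located the worst case between $\kappa_H$ and $\kappa_{H+2}$. For sources that are not NBUE, we have not compared with policies that delay packets. For trees, a more closely coordinated policy may improve on the factor in Theorem 4.

## Appendix A: Proof of the Lower Bound in Theorem 1

Let $\theta=\theta(c)$, and define $v(x)=\mu N(\theta-x)$ for $x\ge0$. By (2), $v$ is convex and nonincreasing, $v(0)=c$, and $v$ vanishes on $[\theta,\infty)$. Conditioning on the first gap gives
$$v(z)=\mu(\theta-z)+\mathbb Ev(z+X),\qquad0\le z\le\theta.\tag{17}$$

We may assume that the policy sends only the newest packet, and sends it at most once. Enforcing this does not increase the cost on any sample path. We also condition on any private randomness of the policy.

At time $S_i$, the history then determines a delay $d\in[0,\infty]$. Packet $i$ is sent at $S_i+d$ if the next gap $X$ exceeds $d$, and is otherwise not sent. For a policy in $\Pi_{NB}$, we have $d\in\{0,\infty\}$.

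Let $y_i$ be the AoI at $S_i$ before this decision, and put $z=\min(y_i,\theta)$. The cost incurred on $[S_i,S_{i+1})$ is at least
$$X^2/2+z\min(X,d)+c\,\mathbf 1_{\{X>d\}}.$$
Moreover, $v(y_i)=v(z)$. The value $v(y_{i+1})$ equals $v(X)$ if $X>d$, and $v(z+X)$ otherwise. Define
$$V_i=z\min(X,d)+c\,\mathbf 1_{\{X>d\}}+v(y_i)-v(y_{i+1}).$$

In the next two displays, expectations are conditional on the history at $S_i$. With $\alpha=\mathbb P(X\le d)$, we have
$$\mathbb E\min(X,d)\ge\alpha\mu,\qquad\mathbb E[v(X)-v(z+X);X\le d]\ge\alpha\,\mathbb E[v(X)-v(z+X)].$$
The first inequality is an equality for $d\in\{0,\infty\}$, and follows from (3) for other $d$. The second holds because $v(x)-v(z+x)$ and $\mathbf 1_{\{x\le d\}}$ are both nonincreasing in $x$, and so are nonnegatively correlated. Using these inequalities and then (17),
$$\begin{aligned}\mathbb EV_i&\ge(1-\alpha)\big(c-\mathbb Ev(X)+v(z)\big)+\alpha\big(\mu z+v(z)-\mathbb Ev(z+X)\big)\\&=\mu\theta+(1-\alpha)v(z)\ \ge\ \mu\theta.\end{aligned}$$

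Since $|V_i|\le\theta X+2c$, the $V_i$ have uniformly bounded second moments. The strong law for martingale differences [15, Ch. VII] gives $\liminf_n n^{-1}\sum_{i<n}V_i\ge\mu\theta$ almost surely. The $v$-terms in this sum telescope to a bounded quantity. The terms $X^2/2$ average to $\mu m$, and $S_n/n\to\mu$. So the lower limit of the cost per unit time is at least $m+\theta$. ∎

## Appendix B: Proof of Theorem 5

Put $\tau_0=0$. Let $\sigma_k$ be the restriction of $U_{k-1}$ to $(0,\theta_k)$, and let $a_k$ be its mass, so that $|\nu_k|=1+a_k$. The measure $\sigma_k$ is carried by $[\tau_{k-1},\tau_k)$. These intervals are disjoint, and every stream is a subset of the source. Therefore $\sum_k\sigma_k\le U_0$.

*1) The largest threshold diverges.* Apply Lemma 3 with $n=k$, and put $z=\beta\mu_k/\tau_k=y^{-k}$. Since $k(1-y)\le\log z$, (11) gives $z/2\le\frac12+\log z$. Hence $z\le4$. By Lemma 4,
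$$c_k\le\mu_k\tau_k\le\frac{4\mu_0\tau_k}{\mathbb E\min(X/\tau_k,1)}.$$
The right side is a finite nondecreasing function of $\tau_k$. So $c_k\to\infty$ forces $\tau_k\to\infty$.

*2) The masses $a_k$ tend to zero.* Suppose that $k\ge2$ and $\tau_k>\tau_{k-1}$, so that $\theta_k=\tau_k$. Let $C=\mu_{k-1}N_{k-1}$. Its derivative $C'(s)=\mu_{k-1}U_{k-1}[0,s)$ is nondecreasing and at least $s$. Thus $C(s)\le sC'(s)\le C'(s)^2$, which gives $(\sqrt C)'\ge1/2$.

We have $C(\tau_k)=c_k$ and $C(\tau_{k-1})=\mu_{k-1}\tau_{k-1}\ge c_{k-1}$. Therefore
$$\tau_k-\tau_{k-1}\le2\left(\sqrt{c_k}-\sqrt{c_{k-1}}\right).$$
This also holds when $\tau_k=\tau_{k-1}$, so $\tau_k-\tau_{k-1}\to0$. Blackwell's renewal theorem for non-lattice gaps [15, Ch. XI] states that $U_0[x,x+h)\to h/\mu_0$ as $x\to\infty$, for each $h>0$. Hence $a_k\le U_0[\tau_{k-1},\tau_k)\to0$.

*3) The mean age.* For $s>0$, iterating (4) gives
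$$\hat U_0(s)=\hat U_k(s)\prod_{j\le k}\big(1+\hat\sigma_j(s)\big).$$
Here $1\le\hat U_k(s)\le(1-e^{-s\tau_k})^{-1}\to1$. With $\varphi(s)=\mathbb Ee^{-sX}$, we obtain
$$-\log(1-\varphi(s))=\sum_{j\ge1}\log\big(1+\hat\sigma_j(s)\big).$$
Since $\sum_j\sigma_j\le U_0$, the differentiated series converges locally uniformly for $s>0$. Thus, as $s\downarrow0$,
$$\sum_{j\ge1}\frac{\int xe^{-sx}\,\sigma_j(dx)}{1+\hat\sigma_j(s)}=\frac{-\varphi'(s)}{1-\varphi(s)}\sim\frac1s.\tag{18}$$

Define the measure $\lambda(dx)=\sum_jx\,\sigma_j(dx)/(1+a_j)$. Each term of (18) stays bounded as $s\downarrow0$, and $0\le\hat\sigma_j\le a_j\to0$. So replacing the denominators by $1+a_j$ preserves the asymptotics, and $\hat\lambda(s)\sim1/s$.

By Karamata's Tauberian theorem [15, Ch. XIII], a positive measure with this property satisfies $\lambda[0,t)\sim t$ as $t\to\infty$. In particular,
$$m_k=m_0+\lambda[0,\tau_k)\sim\tau_k.$$

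*4) The age distribution.* Fix $s>0$ and put $b_{jk}=1-\mathbb Ee^{-sY_j/\tau_k}$ for $j\le k$. Since $b_{jk}\le\min(a_j,\,s\tau_j/\tau_k)$, we have $\max_{j\le k}b_{jk}\to0$.

Let $g(x)=(1-e^{-sx})/x$, which extends continuously to $[0,1]$. The relation $\lambda[0,t)\sim t$ gives
$$\sum_{j\le k}b_{jk}=\frac1{\tau_k}\int_{[0,\tau_k)}g(x/\tau_k)\,\lambda(dx)\to\int_0^1g(x)\,dx.$$
Hence $\mathbb Ee^{-sA_k/\tau_k}=\mathbb Ee^{-sA_0/\tau_k}\prod_{j\le k}(1-b_{jk})$ converges to (16). So $A_k/\tau_k\to Z$ in distribution, and
$$\tau_k/\mu_k=\mathbb P(A_k<\tau_k)\to\mathbb P(Z<1)=e^{-\gamma}.$$

*5) The cost.* Let $j=j(k)$ be the first index with $\theta_j=\tau_k$. Then $j\to\infty$, and streams $j$ and $k$ coincide. By Lemma 4 and $N_{j-1}(\theta_j)\ge\theta_j$,
$$\mu_k\tau_k\ge c_k\ge c_j\ge\mu_{j-1}\theta_j=\frac{\mu_k\tau_k}{1+a_j}.$$
Thus $c_k\sim\mu_k\tau_k\sim e^{\gamma}\tau_k^2$, which gives the first two limits. Finally, $\Gamma_k=m_k+c_k/\mu_k\sim2\tau_k$, while $G_0(c_k)\sim\sqrt{2c_k}$ by (6). Their ratio tends to $\sqrt{2e^{-\gamma}}$. ∎
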